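# LIPSCHITZ ESTIMATES FOR THE NONCONVEX LOG-BARRIER METHOD WITHOUT CONSTRAINT QUALIFICATIONS: POLYNOMIAL PROGRAMS UNDER A GENERIC TILT

Claude

*Autonomous unpublished manuscript*

In an inequality constrained polynomial program with a strictly feasible point, we subtract a linear term $a^Tx$ from the objective and leave the constraints unchanged. If $a$ avoids a complex algebraic hypersurface $\Delta$, then, for every $s>0$, the stationary points of the log-barrier functions with parameter at most $s$ form a set of length at most $Cs/\operatorname{dist}(a,\Delta)$. Both $C$ and the degree of $\Delta$ are at most $D^{O(n)}$, whatever the coefficients are. Here $n$ is the number of variables, and $D$ bounds the degree of the objective and the sum of the degrees of the constraints. No constraint qualification, second-order condition, convexity or compactness is assumed, and exponential growth in $n$ is unavoidable. For such $a$, every barrier trajectory converges at the rate $O(s)$. At a boundary limit, its multipliers converge at the same rate to the analytic center if MFCQ holds, and are unbounded otherwise. For almost every tilt, the rate persists for bounded trajectories of analytic programs, but this fails for $C^\infty$ programs.

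*Keywords:* log-barrier method, polynomial optimization, Lipschitz estimates, tilt perturbation, length of the central path, analytic center

*AMS Subject Classification:* 90C30, 90C31, 90C51, 90C23, 14P10

## 1. INTRODUCTION

For a *tilt* $a\in\mathbb R^n$, let the program

$$f_a(x)=f(x)-a^Tx\to\min!\quad\text{subject to}\quad x\in G=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m\}\tag{1}$$

be given. With $P=\prod_i(-g_i)$ and $s>0$, its log-barrier problems are

$$F_a(x,s)=f_a(x)-s\ln P(x)\to\min!\quad\text{subject to}\quad x\in G^0=\{x: g_i(x)<0\ \ \forall i\}.\tag{2}$$

Their stationary points are the solutions in $G^0$ of

$$\nabla f(x)-s\,\frac{\nabla P(x)}{P(x)}=a.\tag{3}$$

A *trajectory* is a continuous map $x(\cdot):(0,\bar s)\to G^0$, $0<\bar s\le\infty$, such that $x(s)$ solves (3). Its points need not be minimizers. Its barrier multipliers are $y_i(s)=-s/g_i(x(s))$.

Under linear independence of the active gradients (LICQ), strict complementarity and a second-order condition, a local minimizer $x^*$ is the limit of a trajectory with

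$$\|x(s)-x^*\|\le C^*s\quad\text{for small }s,\tag{4}$$

see Fiacco and McCormick [11]. Wright and Orban [21] and Grossmann, Klatte and Kummer [13] replaced LICQ by the Mangasarian–Fromovitz constraint qualification (MFCQ). They also showed that $y(s)$ tends to the analytic center of the multiplier set. Okuno [18] carried this over to nonlinear semidefinite programs. Without strict complementarity the distance has order $\sqrt s$ [21]. For semidefinite and for nonconvex polynomial programs, Basu and Mohammad-Nezhad [2, 3] obtained effective Hölder rates.

The classical hypotheses hold after almost every simultaneous perturbation of the objective and the constraints [20]. That perturbation removes the degeneracy which [13, 21] set out to study. Tilts alone produce generic quadratic growth in semialgebraic problems [9], but they cannot repair the constraints. MFCQ can fail, and Lagrange multipliers can be absent, for an open set of tilts. Moreover, none of these results bounds the constant in (4) independently of the coefficients.

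We therefore ask whether (4) survives without any constraint qualification when only the objective may be tilted, and what $C^*$ then depends on. For polynomial data it does survive, and $C^*$ is controlled by the dimension, the degrees, and the distance of $a$ from an exceptional hypersurface. The estimate holds for all trajectories at once, on their whole intervals of existence. It even bounds their total length (Theorem 1). Under a random tilt, this gives a tail bound for $C^*$ in which the coefficients of $f$ and $g_i$ do not appear (Corollary 1). We know of no earlier estimate of this kind. The limit $x^*$ always belongs to the tilted problem.

We begin with the complex solutions of (3) and derive the real estimates from them. After that we describe the multipliers (Theorem 2), treat analytic data (Theorem 3), and show by examples what cannot be improved.

The proof rests on one observation. The velocity of a trajectory is a logarithmic derivative with respect to $a$, and logarithmic derivatives of algebraic functions can be bounded without knowing their coefficients. Several of the other ideas are borrowed. Bézout's theorem and integral geometry were applied to the curvature of linear programming central paths in [5, 6]. The passage from a distance to ill-posedness to a tail bound follows Demmel [7]; see [10] for linear programming. Limits of families such as (3) are classical in singularity theory [12, 16, 17], and the qualitative Theorem 3 is close in spirit to the generic validity of the strict Thom condition [16].

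Unless stated otherwise, only two assumptions are in force.

**(A1)** The functions $f,g_1,\dots,g_m$ are real polynomials.

**(A2)** The set $G^0$ is not empty.

We put

$$D=\max\{2,\ \deg f,\ 1+\deg P\},\qquad N=D^{n+1},$$

so that $n+1\le N/2$. With $\mathcal H^1$ denoting one-dimensional Hausdorff measure, the quantities to be estimated are

$$S_a(s)=\{x\in G^0:\ \nabla F_a(x,t)=0\text{ for some }t\in(0,s]\},\qquad \Lambda(a)=\sup_{s>0}\frac{\mathcal H^1(S_a(s))}{s}.$$

Gradients without a subscript refer to $x$, norms are Euclidean, and $e_k$ is the $k$-th unit vector. A trajectory is called *regular* if, for small $s$, it has a convergent expansion

$$x(s)=x^*+s\,d^*+\sum_{j>q}s^{j/q}\,d^{(j)}\quad\text{with some integer }q\ge1.\tag{5}$$

A regular trajectory is continuously differentiable up to $s=0$.

## 2. COMPLEX STATIONARY POINTS

In this section $x$, $a$ and $s$ are complex, with $P(x)\ne0$. Let $H(x,s)$ be the Jacobian of the left-hand side of (3) with respect to $x$. It is symmetric, and for real arguments with $x\in G^0$ it equals $\nabla^2F_a(x,s)$.

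Our first lemma expresses the symmetry of the mixed second derivatives of the stationary value $F_a(x(a,s),s)$. It holds in the real and in the complex setting, and it does not use (A1).

**Lemma 1.** Let $x(a,s)$ be a differentiable solution of (3) on an open set of parameters $(a,s)$. Then $H$ is nonsingular along this solution, and

$$\frac{\partial x_k}{\partial s}=\frac{\partial}{\partial a_k}\ln P(x(a,s)),\qquad k=1,\dots,n.$$

*Proof.* Differentiation of (3) gives $H\,D_ax=I$ and $H\,\partial_sx=\nabla P/P$. Hence $D_ax=H^{-1}$ is symmetric, and $\nabla_a\ln P(x(a,s))=(D_ax)^T\nabla P/P=\partial_sx$. □

The next lemma is a weak form of a classical estimate for multivalent functions without zeros, cf. [14].

**Lemma 2.** Let $h$ be holomorphic and free of zeros on the disc $|t|<\rho$. Suppose that $T$ is a polynomial in two variables, of degree at most $q$, such that $h(t)$ is a simple root of $T(t,\cdot)$ for every $t$. Then $|h'(0)/h(0)|\le2\pi q/\rho$.

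*Proof.* If $h$ takes a value $c$ at $q+1$ points, then $T(\cdot,c)\equiv0$. Uniqueness in the implicit function theorem gives $h\equiv c$, and the assertion is trivial.

Otherwise let $\varphi$ be a holomorphic logarithm of $h$. By Landau's theorem with Ahlfors' constant $1/2$ [1], the image of $\varphi$ contains an open disc of any radius smaller than $\rho|\varphi'(0)|/2$. A disc of radius greater than $\pi q$ contains $q+1$ points that are congruent modulo $2\pi\mathrm i$, and $h$ has the same value at their preimages. Thus $\rho|\varphi'(0)|/2\le\pi q$. □

We collect all solutions of (3) in the variety

$$W=\{(x,z,a,s)\in\mathbb C^{2n+2}:\ zP(x)=1,\ \ \nabla f(x)-sz\nabla P(x)=a\}.$$

It is a graph over $\{(x,s):P(x)\neq0\}$, so it is smooth and irreducible of dimension $n+1$. Its $n+1$ equations have degree at most $D$. We use the following consequences of Bézout's inequality [15].

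**(B1)** The intersection of $W$ with an affine subspace has at most $N$ irreducible components.

**(B2)** The closure of a linear image of $W$ has degree at most $N$. If it is not the whole target space, it lies in a hypersurface of degree at most $N$.

Let $\Pi:W\to\mathbb C^{n+1}$ be the projection onto $(a,s)$.

**Lemma 3.** One of the following statements holds.

(i) There is a polynomial $\delta\not\equiv0$ of degree at most $N$ such that (3) has no solution when $\delta(a)\ne0$.

(ii) There is a squarefree polynomial $R(a,s)\not\equiv0$, divisible by $s$ and of degree $K\le N^3/2$, such that $\Pi$ is an unramified holomorphic covering with at most $N$ sheets over $\{R\ne0\}$. Moreover, there is a polynomial $Q_z$ of degree at most $N$ such that, on these sheets, $z$ is a simple root of $Q_z(a,s,\cdot)$.

*Proof.* In the coordinates $(x,s)$, the Jacobian determinant of $\Pi$ is $\det H$.

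*Part 1: $\det H\equiv0$.* The map $(x,s)\mapsto a$ has the Jacobian $(H,\,-\nabla P/P)$. Suppose that this matrix has rank $n$ at some point, which we may choose with $s\neq0$. Near this point, $H$ has rank $n-1$ and $\Pi$ has constant rank $n$. The fiber of $\Pi$ is therefore locally a smooth curve, whose tangent $u$ spans $\ker H$. Since $H$ is symmetric, the rank assumption gives $u^T\nabla P\ne0$.

On the irreducible component of the fiber through this point, $a$ and $s$ are constant, $P$ is not constant, and (3) gives $df_a=s\,dP/P$. On the smooth projective model of this curve, $P$ has a zero. There $s\,dP/P$ has a nonzero residue, while the differential of a rational function has none. This contradiction shows that the rank is smaller than $n$ everywhere. So the projection of $W$ to the $a$-space is not dense, and (B2) gives (i).

*Part 2: $\det H\not\equiv0$.* Now $\Pi(W)$ is dense. Let $\xi$ be one of the coordinates $x_1,\dots,x_n,z$. The closure of the image of $W$ under $(a,s,\xi)$ is an irreducible hypersurface. By (B2), it is the zero set of an irreducible polynomial $Q_\xi$ of degree at most $N$. This polynomial involves $\xi$, because $\Pi(W)$ is dense.

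The resultant of $Q_\xi$ and $\partial_\xi Q_\xi$ with respect to $\xi$ is a nonzero polynomial in $(a,s)$ of degree at most $N(N-1)$. Where it does not vanish, $Q_\xi(a,s,\cdot)$ keeps its degree and has simple roots. Let $R$ be the squarefree part of the product of $s$ and these $n+1$ resultants. Then

$$\deg R\le1+(n+1)N(N-1)\le N^3/2.$$

Over a small ball $B\subset\{R\ne0\}$, the roots of each $Q_\xi$ are holomorphic functions with pairwise different values. Hence $\Pi^{-1}(B)$ lies in a finite disjoint union of holomorphic graphs over $B$. It is closed in this union. It is also open in it, since $W$ is a manifold of dimension $n+1$. So it consists of some of these graphs, and by (B1) there are at most $N$ of them. □

In case (ii), let $\delta(a)$ be the resultant of $R$ and $\partial_sR$ with respect to $s$. Since $R$ is squarefree, $\delta\not\equiv0$. In both cases we have $\deg\delta\le N^6/4$, and we define

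$$\Delta=\{a\in\mathbb C^n:\delta(a)=0\},\qquad \rho_k(a)=\inf\{|t|:\ t\in\mathbb C,\ a+te_k\in\Delta\}.\tag{6}$$

Thus $\rho_k(a)\ge\operatorname{dist}(a,\Delta)$. We allow $\rho_k(a)=\infty$, with $1/\infty=0$.

For the rest of this section, assume case (ii). For $a\notin\Delta$, the polynomial $R(a,\cdot)$ has the simple roots $0,s_1(a),\dots,s_p(a)$, where $p<K$. The $s_j$ are locally holomorphic and nowhere zero.

A *sheet* means a local holomorphic solution $x(a,s)$ given by the covering. A sheet can be continued along any disc in $\{R\ne0\}$. Lemma 2, applied to $z=1/P(x)$, and Lemma 1 therefore give the key estimate:

$$R(a+te_k,s)\ne0\ \text{ for all }|t|<\rho\quad\Longrightarrow\quad\Big|\frac{\partial x_k}{\partial s}(a,s)\Big|\le\frac{2\pi N}{\rho}\ \text{ on every sheet.}\tag{7}$$

Its first consequence is that stationary points cannot escape to infinity.

**Lemma 4.** Let $a\notin\Delta$.

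(i) At each root of $R(a,\cdot)$, the Puiseux expansions of the sheets $x(a,\cdot)$ have no negative exponents. At $s=0$ they have the form (5), with $|d_k^*|\le2\pi N/\rho_k(a)$.

(ii) The solutions $x$ of (3) remain bounded when $s$ ranges over a bounded subset of $\mathbb C$. For each $s$ there are at most $N$ of them.

*Proof.* (i) Let $\omega$ be a root of $R(a,\cdot)$. The functions $x_k(a,\cdot)$ are algebraic. So they have convergent Puiseux expansions at $\omega$, with finitely many negative exponents.

The roots of $R(a,\cdot)$ are distinct and locally Lipschitz in $a$. Hence there is $c>0$ such that, for $s\neq\omega$ close to $\omega$, the premise of (7) holds with $\rho=c|s-\omega|$. This gives $\partial_sx_k=O(|s-\omega|^{-1})$. A leading exponent $-\gamma<0$ would produce a derivative of exact order $|s-\omega|^{-1-\gamma}$, so it cannot occur.

Now let $\omega=0$, a root which does not move with $a$. For any $\rho<\rho_k(a)$, the other roots $s_j(a+te_k)$ are bounded away from zero on $|t|\le\rho$. So (7) applies with this $\rho$ for all small $s\ne0$. This excludes exponents in $(0,1)$ and gives the bound for $d_k^*$.

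(ii) For each $b\notin\Delta$, fill in the punctures of the covering over $\{s:R(b,s)\ne0\}$. We obtain a Riemann surface $\Gamma_b$, possibly disconnected, and a finite branched covering $s:\Gamma_b\to\mathbb C$. By (i), $x$ is holomorphic on all of $\Gamma_b$.

Let $r$ exceed the moduli of all roots of $R(a,\cdot)$. Choose a closed ball $B$ around $a$, disjoint from $\Delta$, such that $R\neq0$ on $B\times\{|s|=r\}$. The part of $W$ over this set is compact, so $\|x\|\le M$ there for some $M$. By the maximum principle on $\Gamma_b$, the same bound holds over all $(b,s)$ with $b\in B$, $|s|<r$ and $R(b,s)\ne0$. The points with $R\ne0$ are dense in $W$. So the bound holds at every point of $W$ over $\{a\}\times\{|s|<r\}$.

For fixed $(a,s)$, the solutions of (3) thus form a bounded constructible subset of $\mathbb C^n$. Such a set is finite, and (B1) bounds its cardinality. □

## 3. THE REAL PROBLEM

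We return to real tilts and positive barrier parameters. The set $\Delta$ and the numbers $\rho_k(a)$ are those of (6).

**Theorem 1.** Assume (A1) and (A2). Then $\Delta$ is the zero set of a nonzero polynomial of degree at most $N^6/4$, and the following holds for every $a\in\mathbb R^n\setminus\Delta$.

(i) For every $s>0$, the set $S_a(s)$ is bounded and $F_a(\cdot,s)$ has at most $N$ stationary points. There is $\eta>0$ such that the stationary points with $s<\eta$ have nonsingular Hessians and form at most $N$ analytic trajectories on $(0,\eta)$.

(ii) The total length of the stationary points satisfies

$$\Lambda(a)\le700\,N^9\sum_{k=1}^n\frac1{\rho_k(a)}\le\frac{700\,nN^9}{\operatorname{dist}(a,\Delta)}.\tag{8}$$

(iii) Every trajectory $x(\cdot):(0,\bar s)\to G^0$ is regular, with $|d_k^*|\le2\pi N/\rho_k(a)$, and its limit $x^*$ satisfies

$$\|x(s)-x^*\|\le\Lambda(a)\,s\quad\text{for all }s\in(0,\bar s).\tag{9}$$

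In case (i) of Lemma 3 there are no stationary points, so we assume case (ii).

One cannot simply integrate (7) along the real axis. In a nonconvex problem the velocity is unbounded where two stationary points merge, and the parameter at which this happens depends on the coefficients. We shall instead bound the velocity on a suitable circle in the complex $s$-plane, and let that circle control its interior.

**Lemma 5.** Let $a\notin\Delta$ and $s_0>0$. There is $r\in[s_0,\mathrm es_0]$ such that, for $|s|=r$, we have $R(a,s)\ne0$ and every sheet satisfies

$$\Big|\frac{\partial x_k}{\partial s}(a,s)\Big|\le\frac{52\pi NK^2}{\rho_k(a)},\qquad k=1,\dots,n.$$

*Proof.* Fewer than $K$ intervals of length $1/K$ cannot cover $[\ln s_0,1+\ln s_0]$. So there is $r\in[s_0,\mathrm es_0]$ with

$$\big|\ln r-\ln|s_j(a)|\big|\ge\frac1{2K},\qquad j=1,\dots,p.\tag{10}$$

Fix $k$ and $0<\rho<\rho_k(a)$. The functions $h_j(t)=s_j(a+te_k)$ are holomorphic and free of zeros on $|t|<\rho$, and they are simple roots of $R(a+te_k,\cdot)$. Lemma 2, applied to discs of radius $\rho/2$, gives $|h_j'(t)/h_j(t)|\le4\pi K/\rho$ for $|t|\le\rho/2$. Consequently

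$$\big|\ln|h_j(t)|-\ln|h_j(0)|\big|\le\frac{4\pi}{26K}<\frac1{2K}\qquad\text{for }|t|<\frac{\rho}{26K^2}.$$

By (10), no root reaches the circle $|s|=r$ for these $t$. Apply (7) with radius $\rho/(26K^2)$ and let $\rho\uparrow\rho_k(a)$. □

**Lemma 6.** Let $a\in\mathbb R^n\setminus\Delta$ and $s_0>0$. The projection of $S_a(s_0)$ onto the $k$-th coordinate axis has Lebesgue measure at most $700N^8s_0/\rho_k(a)$.

*Proof.* Take $r$ from Lemma 5 and $\Gamma_a$ from the proof of Lemma 4. Let $X$ be the compact part of $\Gamma_a$ where $|s|\le r$, and let $\partial X$ be the part where $|s|=r$. We claim that

$$\operatorname{Re}x_k(X)=\operatorname{Re}x_k(\partial X).\tag{11}$$

Given $c\in\operatorname{Re}x_k(X)$, maximize $\operatorname{Im}x_k$ over the points of $X$ with $\operatorname{Re}x_k=c$. If a maximizer lies in $\partial X$, we are done. Otherwise the open mapping theorem shows that $x_k$ is constant on the component of $\Gamma_a$ through the maximizer. This component meets $\partial X$, since $s$ maps it onto $\mathbb C$. Thus (11) holds.

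The set $\partial X$ covers the circle $|s|=r$ at most $N$ times. So the measure of the set in (11) is at most

$$\int_{\partial X}|dx_k|\le N\cdot2\pi r\cdot\frac{52\pi NK^2}{\rho_k(a)}\le\frac{26\pi^2\mathrm e\,N^8s_0}{\rho_k(a)}\le\frac{700N^8s_0}{\rho_k(a)}.$$

A point of $S_a(s_0)$ lies in $x(X)$ unless its parameter is a root of $R(a,\cdot)$. By Lemma 4 (ii), there are only finitely many such exceptions. □

*End of the proof of Theorem 1.*

(i) The first statement is contained in Lemma 4 (ii). Choose $\eta>0$ smaller than all $|s_j(a)|$. Over $(0,\eta)$, the complex solutions of (3) form at most $N$ analytic sheets, which are pairwise different at each $s$. Complex conjugation permutes them. So a sheet that is real at one parameter is real throughout. No $g_i$ vanishes on it, so it lies in $G^0$ throughout if it does so once. The Hessians are nonsingular by Lemma 1.

(ii) By Lemma 4 (ii), the section $W_a$ of $W$ with fixed $a$ has dimension at most one. Hence the semialgebraic set $S=S_a(s_0)$ is a finite disjoint union of points and smooth arcs. For all but finitely many $c$, the set $W_a\cap\{x_k=c\}$ is finite, and by (B1) it then has at most $N$ points. From $\|dx\|\le\sum_k|dx_k|$, the area formula and Lemma 6 we obtain

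$$\mathcal H^1(S)\le\sum_{k=1}^n\int_{\mathbb R}\operatorname{card}\big(S\cap\{x_k=c\}\big)\,dc\le N\sum_{k=1}^n\frac{700N^8s_0}{\rho_k(a)}.$$

(iii) For small $s$, a trajectory follows a single sheet. Lemma 4 (i) gives regularity and the bound for $d^*$. For $0<t<s<\bar s$, the set $x([t,s])$ is a connected subset of $S_a(s)$. Therefore $\|x(s)-x(t)\|\le\mathcal H^1(S_a(s))\le\Lambda(a)s$, and $t\downarrow0$ gives (9). □

The position of $\Delta$ depends on the coefficients, but the bound for its degree does not. A random tilt therefore removes the coefficients from the estimate altogether.

**Corollary 1.** Let $a_1,\dots,a_n$ be independent random variables with densities bounded by $1/\sigma$. For every $\lambda>0$, we have $a\notin\Delta$ and $\Lambda(a)\le\lambda$ outside an event of probability at most

$$\frac{350\,n^2N^{15}}{\sigma\lambda}.\tag{12}$$

*Proof.* For almost all values of the coordinates other than $a_k$, the polynomial $\delta$ is nonzero in $a_k$ and has at most $N^6/4$ complex roots. If $\rho_k(a)<\varepsilon$, then $a_k$ lies within $\varepsilon$ of the real part of one of them. This event has probability at most $\varepsilon N^6/(2\sigma)$. Take $\varepsilon=700nN^9/\lambda$, sum over $k$, and use (8). □

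**Corollary 2.** Let $G$ be bounded and $a\in\mathbb R^n\setminus\Delta$. For small $s$, every global minimizer of (2) lies within distance $\Lambda(a)s$ of a global minimizer of $f_a$ on the closure of $G^0$. If, in addition, $f$ and all $g_i$ are convex, then (2) has a unique minimizer $x(s)$, and (9) holds for all $s>0$ with a solution $x^*$ of (1).

*Proof.* By Theorem 1 (i), for small $s$ every global minimizer lies on one of the finitely many trajectories that carry global minimizers along some sequence $s\downarrow0$. Along such a sequence, each $\xi\in G^0$ satisfies

$$f_a(x(s))\le f_a(\xi)-s\ln P(\xi)+s\ln\max\nolimits_GP.$$

So the limit minimizes $f_a$ on the closure of $G^0$, and (9) applies.

In the convex case this closure is $G$. The minimizers of (2) form a nonempty convex finite set, hence a single point $x(s)$. This point stays in a compact subset of $G^0$ when $s$ ranges over a compact subset of $(0,\infty)$. By uniqueness, $x(\cdot)$ is continuous, so it is a trajectory on $(0,\infty)$. □

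**Remark 1.** Theorem 1 and Corollary 1 use only that $P$ is a polynomial and that $G^0$ is a union of connected components of $\{P>0\}$. They therefore also hold for the barrier $-\ln\det M(x)$ of a polynomial matrix inequality $M(x)\succeq0$, with $P=\det M$.

## 4. MULTIPLIERS AND ANALYTIC DATA

In this section, (A1) is replaced by the weaker assumption that $f$ and all $g_i$ are real analytic on $\mathbb R^n$. For a limit $x^*$, let $I_0=\{i:g_i(x^*)=0\}$ and $m_0=\operatorname{card}I_0$. Let $Y^*$ be the possibly empty set of Lagrange multipliers of (1) at $x^*$. MFCQ means that some $u$ satisfies $\nabla g_i(x^*)^Tu<0$ for all $i\in I_0$. The analytic center of $Y^*$ is the maximizer of $\prod_{i\in I_0}y_i$ on $Y^*$.

By Theorem 1, the next result applies to every trajectory of a polynomial program with $a\notin\Delta$ whose limit is not in $G^0$. MFCQ is then irrelevant for the primal rate, but it is exactly the condition for dual convergence.

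**Theorem 2.** Let $x(\cdot)$ be a regular trajectory with $I_0\ne\emptyset$. There are rational numbers $\kappa_i\ge1$ and constants $c_i>0$, $i\in I_0$, such that, with $\kappa=\sum_{i\in I_0}\kappa_i$,

$$y_i(s)=c_i^{-1}s^{1-\kappa_i}(1+o(1)),\qquad f_a(x(s))-f_a(x^*)=\kappa s+o(s).\tag{13}$$

In particular $d^*\ne0$, so $\|x(s)-x^*\|$ has exact order $s$. The following statements are equivalent:

(a) MFCQ holds at $x^*$;

(b) $y(s)$ is bounded as $s\downarrow0$;

(c) $\kappa=m_0$.

If they hold, then $Y^*$ has an analytic center $\mu$ with $\mu_i>0$ for all $i\in I_0$, and $\|y(s)-\mu\|=O(s)$.

*Proof.* By (5), the positive function $-g_i(x(s))$ is a convergent power series in $s^{1/q}$. Let $c_is^{\kappa_i}$ be its leading term. For $i\notin I_0$ we have $\kappa_i=0$ and $y_i(s)=O(s)$. For $i\in I_0$ we have $\kappa_i\ge1$, since $x(s)-x^*=O(s)$. Equation (3) gives

$$\frac d{ds}f_a(x(s))=s\,\frac d{ds}\ln P(x(s))\to\kappa\qquad(s\downarrow0).$$

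This proves (13) and $\nabla f_a(x^*)^Td^*=\kappa>0$. It also shows that (b) and (c) are equivalent.

Under (a), multiply $\nabla f_a(x(s))+\sum_iy_i(s)\nabla g_i(x(s))=0$ by the vector $u$ from MFCQ. Since $y(s)>0$, (b) follows. Under (c), we have $\nabla g_i(x^*)^Td^*=-c_i<0$ for all $i\in I_0$, which gives (a).

Assume now (a)–(c). Then $y(s)\to\mu\in Y^*$, where $\mu_i^{-1}=-\nabla g_i(x^*)^Td^*$ for $i\in I_0$. This is the characterization of the analytic center used in [13, Remark 1]. Indeed, every $y\in Y^*$ satisfies $\sum_{i\in I_0}y_i/\mu_i=\nabla f_a(x^*)^Td^*=m_0$. The inequality of arithmetic and geometric means then shows that $\mu$ is the unique maximizer.

For the rate, let $A$ have the columns $\nabla g_i(x^*)$, $i\in I_0$. Put $v=(y_i(s)-\mu_i)_{i\in I_0}$ and $w=(x(s)-x^*)/s-d^*$. Stationarity gives $Av=O(s)$, so $v$ lies within $O(s)$ of $\ker A$. Taylor expansion of $g_i$ gives

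$$\frac{v_i}{y_i(s)\mu_i}=\frac1{\mu_i}-\frac1{y_i(s)}=(A^Tw)_i+O(s).$$

So the vector with these entries lies within $O(s)$ of $(\ker A)^\perp$. The inner product of the two vectors therefore satisfies

$$\sum_{i\in I_0}\frac{v_i^2}{y_i(s)\mu_i}=O(s\|v\|+s^2),$$

and $\|v\|=O(s)$ follows. □

Unlike the constant in (8), the constant in this dual estimate may depend on the data.

For analytic data we use two facts about subanalytic sets. The first is analytic cell decomposition [8]. The second is Pawłucki's Puiseux theorem with parameters [19], which reads as follows. Let $U\subset\mathbb R^n$ be an open box, and let $h$ be bounded, analytic and subanalytic on $U\times(0,\eta)$. Then there are an integer $q\ge1$ and a closed subanalytic set $Z\subset U$ of dimension less than $n$ such that $h(a,t^q)$ extends analytically to a neighborhood of each point $(a,0)$ with $a\in U\setminus Z$.

**Theorem 3.** Let $f$ and all $g_i$ be real analytic. For almost every $a\in\mathbb R^n$, every trajectory that stays bounded as $s\downarrow0$ is regular. Hence it satisfies (4), and Theorem 2 applies to it if $I_0\neq\emptyset$.

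*Proof.* It suffices to treat $\|a\|<M$ and $\|x\|<M$ for each integer $M$. The solutions $(a,s,x)$ of (3) with these bounds, $x\in G^0$ and $0<s<1$ form a bounded semianalytic set $E$. Since $(x,s)$ determines $a$, we have $\dim E\le n+1$.

Take an analytic cell decomposition compatible with $E$ and with $\{s=0\}$, with the variables ordered as $(a,s,x)$. Over an open cell of the $(a,s)$-space, all cells of $E$ are graphs, for reasons of dimension. Almost every $a$ lies in an open cell of the $a$-space. So countably many boxes $U$ cover almost all $a$ and have the following property. For some $\eta>0$, the part of $E$ over $U\times(0,\eta)$ is a finite disjoint union of graphs of bounded analytic subanalytic maps $x(a,s)$.

Apply Pawłucki's theorem to the coordinates of one such map, with a common $q$. Near almost every point $(a,0)$, the map $x(a,t^q)$ is analytic, and

$$P(x(a,t^q))=t^j\,c(a,t)$$

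with an integer $j\geq0$ and an analytic function $c$ satisfying $c(\cdot,0)\not\equiv0$. After removal of another null set, $c(a,0)\ne0$. The factor $t^j$ does not depend on $a$, so Lemma 1 gives

$$\partial_sx(a,s)=\nabla_a\ln c(a,s^{1/q}).$$

This is bounded as $s\downarrow0$. Hence the expansion of $x(a,\cdot)$ has the form (5). Finally, a trajectory within the given bounds follows one of these graphs for small $s$. □

## 5. LIMITS OF THE ESTIMATES

The exponents in (8) and (12) have not been optimized, and $\Delta$ may contain harmless tilts. The following examples show that the form of the results cannot be improved.

**Example 1** (order of the tail). Let $n=m=1$, $f=0$ and $g_1(x)=-x$. For $a<0$ we have $x(s)=s/|a|$ and $\Lambda(a)=1/|a|$. For $a\ge0$ there are no stationary points. If $a$ is uniform on $[-\sigma/2,\sigma/2]$ and $\lambda\ge2/\sigma$, then $\Lambda(a)>\lambda$ with probability exactly $1/(\sigma\lambda)$. With $f(x)=x^2/2$ and $a=0$ we get $x(s)=\sqrt s$, so some tilts must be excluded.

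**Example 2** (no multipliers; growth in the degree). Let $n\ge2$, let $\ell\ge3$ be odd, and take

$$f(x)=x_1,\qquad0\le x_{j+1}\le x_j^\ell,\quad j=1,\dots,n-1.$$

Feasible points near the origin satisfy $x_1\ge0$ and $x_j=O(x_1^\ell)$ for $j\ge2$. For every $a\in[0,1)^n$, the origin is thus a strict local minimizer in the closure of $G^0$. It has no Lagrange multipliers, since all constraint gradients there are orthogonal to $e_1$. Local minimizers of (2) tend to the origin [11], so for $a\notin\Delta$ it is the limit of a trajectory.

Give $x_j$ the weight $\ell^{j-1}$. Then $P$ is weighted homogeneous of degree $\kappa=2(\ell+\dots+\ell^{n-1})$, and Euler's identity turns (3) into

$$(1-a_1)x_1-\sum_{j\ge2}\ell^{j-1}a_jx_j=\kappa s.$$

Hence $x_1(s)/s\to\kappa/(1-a_1)$, and $\Lambda(a)\ge2\ell^{n-1}$ almost everywhere on the unit cube. Here $D\le2n\ell$. For $\ell\ge2n$, the numerator in (12) therefore cannot be replaced by a number below $D^{(n-1)/2}$.

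**Example 3** (growth in the dimension for linear programs). Exponential growth also occurs under LICQ and strict complementarity. We use repeated folding, in the manner of [4]. Let $k\ge2$, $n=k+1$ and $\varepsilon=2^{-k}/k$. Number the variables $x_0,\dots,x_k$, put $u_0=x_0$ and $u_j=x_j/\varepsilon$ for $j\ge1$, and take

$$f=\sum_{j=1}^{k-1}2^{-j}u_j+u_k,\qquad\pm u_{j-1}\le u_j+2^{-j},\quad j=1,\dots,k.$$

For $a\in[-1,1]^n$, define $\tau_1=a_0$ and $\tau_{j+1}=|\tau_j|-2^{-j}+\varepsilon a_j$. Induction gives $|\tau_j|\le2^{1-j}+(j-1)\varepsilon$. Fix $a_1,\dots,a_k$. The zeros of $\tau_1,\dots,\tau_{k-1}$ divide the range of $a_0$ into at most $2^{k-1}$ open intervals. On each of them, all $\tau_j$ are affine with slopes $\pm1$.

On such an interval, consider the point

$$u_k=-2^{-k},\qquad u_{k-1}=0,\qquad u_{j-1}=\operatorname{sign}(\tau_j)\,(u_j+2^{-j}),\quad j=k-1,\dots,1.$$

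It satisfies $|u_j|<2^{-j}$ for $j<k$. So it is a feasible vertex with exactly $n$ active constraints, and their gradients are independent. The KKT conditions hold with the positive multipliers

$$|\tau_1|,\ \dots,\ |\tau_{k-1}|,\qquad\tfrac12(1-\varepsilon a_k\pm\tau_k).$$

Call these $\mu_i$, and let a prime denote differentiation with respect to $a_0$. By [11], a trajectory converges to this vertex, and its tangent satisfies $-\nabla g_i^Td^*=1/\mu_i$ for the active constraints. Differentiating the KKT equation gives $\sum_i\mu_i'\nabla g_i=e_0$. Therefore

$$d_0^*=-\sum_i\frac{\mu_i'}{\mu_i},\qquad(d_0^*)'=\sum_i\Big(\frac{\mu_i'}{\mu_i}\Big)^2\ge\tau_{k-1}^{-2}\ge\frac{4^k}{25}.$$

So $|d_0^*|\le2^k/25$ holds on a subset of length at most $2^{1-k}$ of each interval. If $a$ is uniform on $[-1,1]^n$, then $\Lambda(a)>2^{n-1}/25$ with probability at least $1/2$.

**Example 4** (smoothness). Fractional powers do occur in (5) for generic tilts. Take $f(x)=x_1$ with the constraints $x_2\ge0$ and $x_2^2\le x_1^3$, and let $a_1<1$, $a\notin\Delta$. As in Example 2, a trajectory tends to the origin. Along it,

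$$2(1-a_1)x_1-3a_2x_2=9s,\qquad-\frac{a_2x_2}s=1-\frac{2x_2^2}{x_1^3-x_2^2}.$$

The first equation shows that $x_1$ has exact order $s$. The second then gives $x_2^2/x_1^3\to1/3$, so $x_2$ has exact order $s^{3/2}$. The trajectory is not twice differentiable at $s=0$.

Theorem 3 is false for $C^\infty$ data. For $n=m=1$, $f=0$ and $g_1(x)=-\operatorname{sign}(x)\exp(-1/|x|)$, we obtain $x(s)=\sqrt{s/|a|}$ for every $a<0$.

Although the constants must grow exponentially, a method that reduces $s$ by a fixed factor is affected only by their logarithm. In the setting of Corollary 1, with probability at least $1-\beta$, every trajectory is within distance $\varepsilon$ of its limit as soon as $s\le\varepsilon\sigma\beta/(350n^2N^{15})$. The required value of $\ln(1/s)$ is thus at most $\ln(1/(\varepsilon\sigma\beta))+O(n\ln D)$, however degenerate or badly scaled the polynomial constraints are.
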